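# Learning channel access policies for networked estimation: dimension-free sample complexity in the mean-field regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sensors observe iid vectors in $\mathbb R^d$ and share a collision channel that supports a fraction $\kappa$ of them. A common transmission policy and estimator must be learned from $M$ samples of an unknown density. Vasconcelos (2021) showed, for smooth densities with full support, that backing off from capacity by $\delta$ makes the probability of violating the capacity constraint $\mathcal O(\delta^{-1}M^{-2/(d+4)})$. We give a scheme that meets the constraint and also performs at least as well as the globally optimal common design for capacity $\kappa-\delta$. For every density and every dimension, it fails with probability at most $5\exp(-cM\delta^2/\kappa)$, where $c$ is a universal constant. A converse shows that this exponent is optimal up to a constant factor when $\kappa$ is bounded away from one. When $\kappa\to0$ and $\delta/\kappa\to0$, the minimax sample complexity at fixed failure probability $\eta$ is $(4+o(1))\,[\Phi^{-1}(1-\eta/2)]^2\,\kappa/\delta^2$. For densities with finite variance, we also treat networks whose sensors may use different policies. The scheme solves a least trimmed squares problem exactly, which we can do in polynomial time only for fixed $d$.

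## 1. Introduction

A large sensor network cannot carry every measurement to its base station. Each device must decide on its own whether its measurement is worth sending, and the receiver must estimate the rest. A policy that is too eager causes collisions, and one that is too cautious wastes the channel. When the statistics of the measurements are unknown, this balance has to be learned from data.

Consider such a system in the limit of infinitely many sensors, where the design problem is a non-convex program with one probability constraint. We ask how many samples are needed to find a design that is feasible and as good as the best design for a slightly smaller capacity. For capacities bounded away from one, the answer is of order $\kappa\delta^{-2}\log(1/\eta)$, whatever the dimension. When capacity is scarce and the back-off is a vanishing fraction of it, we also find the leading constant.

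Estimation over the collision channel goes back to Vasconcelos and Martins (2017). Unknown distributions were considered by Vasconcelos and Mitra (2019) and Zhang et al. (2020). Our starting point is Vasconcelos (2021), which combines kernel density estimation with the convex-concave procedure. Its sample complexity theorem certifies feasibility from $\mathcal O((\delta\eta)^{-(d+4)/2})$ samples, with a density-dependent constant, and gives no bound on the estimation error.

Feasibility alone can be secured by a classical device, which we borrow: set the threshold to an order statistic of held-out data (Wilks, 1941; Hong et al., 2021). The difficulty is to obtain global optimality as well. Comparison with the optimum at a tightened level is familiar in chance-constrained programming (Luedtke and Ahmed, 2008; Campi and Garatti, 2011), where the general sample sizes grow with the number of decision variables.

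Our objective is that of trimmed $k$-means with one center (Cuesta-Albertos et al., 1997). For it, Brécheteau et al. (2021, Theorem 11) prove an excess risk of order $M^{-1/2}$ under a second moment condition, with a distribution-dependent constant and for large $M$. Huang et al. (2026, Theorem 1.4) prove a dimension-free expected excess risk of order $M^{-1/2}\log^{3/2}M$ for distributions on the unit ball. Our guarantee needs no moment or support condition and has no extra logarithm. More importantly, it improves as $\kappa$ decreases. The key step, Proposition 5, shows that the estimator can be learned from $\mathcal O((\kappa^2/\delta^2+1/\delta)\log(1/\eta))$ samples. Uniform approximation of the cost gives only $1/\delta^2$, so the proof relies on a cancellation between nearby estimators. A related gap between choosing a center and comparing costs is known without trimming (Carmel and Krauthgamer, 2026).

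## 2. Problem setup

Sensor $i\in\{1,\dots,n\}$ observes $X_i\in\mathbb R^d$, where the $X_i$ are iid with density $f$ and law $P$. It transmits if $U_i=\gamma_i(X_i)\in\{0,1\}$ equals one. If $\sum_jU_j\le k_n$, the receiver recovers the transmitted observations and estimates each remaining $X_i$ by a constant $\theta_i$. Otherwise there is a collision, and each $X_i$ is estimated by a constant $\alpha_i$. The cost is the normalized mean-squared error (NMSE) $\frac1n\sum_i\mathbf E\|X_i-\hat X_i\|^2$, and $k_n/n\to\kappa\in(0,1)$.

A *design* is a pair $\pi=(\gamma,\theta)$. Define

$$
p(\pi)=\mathbf P(\gamma(X)=1),\qquad J(\pi)=\mathbf E\big[\|X-\theta\|^2(1-\gamma(X))\big],\qquad V(p)=\inf_{\pi:\,p(\pi)\le p}J(\pi).
$$

The mean-field problem of Vasconcelos (2021) is to attain $V(\kappa)$, and it is the subject of our main theorem. It assigns the same design to all sensors. To see what this restriction costs, let

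$$
V^c(p)=\inf\big\{\omega V(p_1)+(1-\omega)V(p_2):\ \omega,p_1,p_2\in[0,1],\ \omega p_1+(1-\omega)p_2\le p\big\}.
$$

By Carathéodory's theorem, $V^c$ is the convex envelope of the non-increasing function $V$.

**Theorem 1.** *If $\mathbf E\|X\|^2<\infty$, the infimum of the NMSE over all $(\gamma_i,\theta_i,\alpha_i)_{i\le n}$ converges to $V^c(\kappa)$.*

*Proof.* Let $p_i=\mathbf P(U_i=1)$ and $S_i=\sum_{j\ne i}U_j$, which is independent of $X_i$. Since $V(0)=\mathbf E\|X-\mathbf EX\|^2\ge V(p_i)$,

$$
\mathbf E\|X_i-\hat X_i\|^2\ge V(p_i)\mathbf P(S_i\le k_n)+V(0)\mathbf P(S_i>k_n)\ge V(p_i).
$$

Fix $0<\varepsilon<\min\{\kappa,1-\kappa\}$. If $\frac1n\sum_ip_i\le\kappa+\varepsilon$, Jensen's inequality shows that the NMSE is at least $V^c(\kappa+\varepsilon)$. Otherwise, Chebyshev's inequality gives $\mathbf P(S_i>k_n)=1-o(1)$ uniformly, and the NMSE is at least $(1-o(1))V(0)\ge(1-o(1))V^c(\kappa)$.

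Conversely, give $\lfloor\omega n\rfloor$ sensors one design and the rest another, with average transmission probability at most $\kappa-\varepsilon$. Set $\alpha_i=0$. Collisions add at most $\mathbf E\|X\|^2\,\mathbf P(S_i+1>k_n)=o(1)$ to the error of sensor $i$. Hence the upper limit is at most $V^c(\kappa-\varepsilon)$. Finally, let $\varepsilon\to0$ and use the continuity of $V^c$ on $(0,1)$. ∎

**Remark.** Section 6 gives a Gaussian mixture with $V^c(\kappa)<V(\kappa)$. Theorem 1 of Vasconcelos (2021) should therefore be read as a statement about common designs. The benefit of splitting sensors into groups is known in decentralized detection (Tsitsiklis, 1988). We return to $V^c$ in Section 5.4.

## 3. Solving the optimization problem

Write $Qh=\int h\,dQ$ and $Z_\theta(x)=\|x-\theta\|^2$. For any probability measure $Q$, define

$$
r_Q(\theta,u)=\min\{r\ge0:Q(\|x-\theta\|>r)\le u\}\quad(u>0),\qquad D_Q(\theta,p)=\int_p^\infty r_Q(\theta,u)^2\,du\quad(p\ge0).
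$$

Both vanish when their second argument is at least one, and $D_Q$ is convex and non-increasing in $p$. The triangle inequality gives

$$
|r_Q(\theta,u)-r_Q(\theta',u)|\le\|\theta-\theta'\|.\tag{1}
$$

The next facts are standard (Cuesta-Albertos et al., 1997; Rockafellar and Uryasev, 2000).

**Proposition 2.** *For $p\ge0$,*

$$
D_Q(\theta,p)=\sup_{\lambda\ge0}\big\{Q\min(Z_\theta,\lambda)-\lambda p\big\}.\tag{2}
$$

*Now let $0<p<1$.*

1. *The supremum is attained at every $\lambda$ with $Q(Z_\theta>\lambda)\le p\le Q(Z_\theta\ge\lambda)$, in particular at $r_Q(\theta,p)^2$.*
2. *$D_Q(\theta,p)=\min\{Q[wZ_\theta]:0\le w\le1,\ Qw\ge1-p\}$. For $\lambda$ as above, the minimum is attained by a weight $w$ with $Qw=1-p$ that equals $1$ on $\{Z_\theta<\lambda\}$ and $0$ on $\{Z_\theta>\lambda\}$.*
3. *$D_Q(\cdot,p)$ has a minimizer. Every minimizer $\theta$ and its weight satisfy $Q[w\,(x-\theta)]=0$.*

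*Proof.* The function $r_Q(\theta,\cdot)^2$ is the decreasing rearrangement of $Z_\theta$. Thus the expression in (2) equals $\int_0^1\min(r_Q(\theta,u)^2,\lambda)\,du-\lambda p$, which gives (2) and part 1. Part 2 follows by integrating $wZ_\theta+\lambda(1-w)\ge\min(Z_\theta,\lambda)$, which is an equality for the stated weight.

The function $D_Q(\cdot,p)$ is continuous by (1). It is coercive because $r_Q(\theta,u)\to\infty$ as $\|\theta\|\to\infty$ for each $u<1$. A minimizer also minimizes the quadratic $\theta'\mapsto Q[wZ_{\theta'}]$, which gives part 3. ∎

We drop the subscript when $Q=P$. Spheres are $P$-null, so the policy $\mathbf 1(Z_\theta>\lambda)$ with estimate $\theta$ and transmission probability $p$ has cost $D(\theta,p)$. Consequently $V(p)=\inf_\theta D(\theta,p)$.

## 4. Data-driven algorithm

We use a small part of the batch for the estimator and the rest for the threshold. Let $P_N$ be the empirical law of the first $N$ samples, and write $D_N,r_N$ for $D_{P_N},r_{P_N}$. Put $A=2304$.

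**Algorithm 1.** The inputs are $0<\delta<\kappa<1$ and samples $X_1,\dots,X_M$, with $M\ge2$.

1. **Split.** Set $\beta=\frac12\max\{\kappa,\delta/\kappa\}^{1/4}$, $N=\lceil\beta M\rceil$ and $K=M-N$.
2. **Estimator.** Let $s>0$ solve $As(\kappa+2s)=\beta\delta$. Let $\hat\theta$ minimize $D_N(\cdot,\kappa-\delta+2s)$.
3. **Threshold.** Set $\Delta=(1-\beta)\delta/2$ and $\tau=\kappa-\Delta$. Let $\hat\lambda$ be the $\lceil\tau K\rceil$-th largest of $Z_{\hat\theta}(X_{N+1}),\dots,Z_{\hat\theta}(X_M)$.
4. **Output** $\hat\pi=(\hat\gamma,\hat\theta)$, where $\hat\gamma(x)=\mathbf 1(Z_{\hat\theta}(x)>\hat\lambda)$.

Minimizers are selected measurably. Step 2 is a least trimmed squares problem. The hyperplanes bisecting pairs of samples cut $\mathbb R^d$ into $\mathcal O(N^{2d})$ cells, and the order of the distances is constant on each cell. By Proposition 2 it suffices to test one weighted centroid per cell, which takes polynomial time for fixed $d$.

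## 5. Sample complexity analysis

Call a design $\pi$ *successful* if

$$
p(\pi)\le\kappa\qquad\text{and}\qquad J(\pi)\le V(\kappa-\delta).
$$

Let $e_d(M,\kappa,\delta)$ be the infimum, over all learning rules, of the supremum, over all densities on $\mathbb R^d$, of the probability of failure. Rules may be randomized and may output policies of any form. Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Minimax sample complexity).** *There is a universal constant $c>0$ such that the following hold for all $d\ge1$, $M\ge2$ and $0<\delta<\kappa<1$.*

*(a) For every density $f$, Algorithm 1 satisfies*

$$
\mathbf P\big(p(\hat\pi)>\kappa\big)\le\exp\Big(-\frac{M\delta^2}{96\kappa}\Big),\qquad \mathbf P(\hat\pi\text{ fails})\le5\exp\Big(-\frac{cM\delta^2}{\kappa}\Big).
$$

*(b) $e_d(M,\kappa,\delta)\ge\frac14\exp\big(-\frac{M\delta^2}{\kappa(1-\kappa)}\big)$.*

*(c) If $\kappa\to0$, $\delta/\kappa\to0$ and $M\delta^2/\kappa\to h^2$ with $h\in(0,\infty)$, while $d$ varies arbitrarily, then*

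$$
e_d(M,\kappa,\delta)\longrightarrow2\Phi(-h/2),
$$

*and Algorithm 1 attains this limit.*

*The lower bounds in (b) and (c) remain true when $f$ is restricted to mixtures of two Gaussians.*

Let $M^\star$ be the least $M$ with $e_d\le\eta$. Since $e_d$ is non-increasing in $M$, the theorem gives

$$
M^\star=\Theta\Big(\frac{\kappa}{\delta^2}\log\frac1\eta\Big)
$$

uniformly over $d\ge1$, $0<\delta<\kappa\le\kappa_0$ and $\eta\le1/8$, for each fixed $\kappa_0<1$. For fixed $\eta\in(0,1)$, as $\kappa\to0$ and $\delta/\kappa\to0$, it gives

$$
M^\star=(4+o(1))\,\big[\Phi^{-1}(1-\eta/2)\big]^2\,\frac{\kappa}{\delta^2}.
$$

### 5.1 Deviation bounds

Let $W(\theta,\lambda)=(P_N-P)\min(Z_\theta,\lambda)$.

**Lemma 4.** *Fix $o\in\mathbb R^d$, $R>0$, $t\in(0,1]$ and $s>0$. Suppose that $L:=Ns^2/40000\ge1$. Each of the following holds with probability at least $1-e^{-L}$.*

*(i) $|W(\theta,\lambda)|\le s\lambda$ for all $\theta$ and all $\lambda\ge0$.*

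*(ii) $|W(\theta,\lambda)-W(o,\lambda)|\le tsR^2$ whenever $\|\theta-o\|\le tR$ and $0\le\lambda\le4R^2$.*

*(iii) $\big\|(P_N-P)[(x-o)\mathbf 1(Z_o\le R^2)]\big\|\le sR$.*

*(iv) $|(P_N-P)(Z_o>\lambda)|\le s$ for all $\lambda$.*

*Proof.* Part (iv) follows from the Dvoretzky–Kiefer–Wolfowitz inequality, which bounds the failure probability by $2e^{-2Ns^2}$ (Massart, 1990).

Let $\zeta_i$ be independent uniform signs. Suppose a class of functions $g$ is bounded in absolute value by $b$, and $\mathbf E\sup_g|\sum_i\zeta_ig(x_i)|\le Bb\sqrt N$ for all $x_1,\dots,x_N$. Symmetrization and McDiarmid's inequality then give, with probability at least $1-e^{-L}$,

$$
\sup_g|(P_N-P)g|\le\frac{b(2B+\sqrt{2L})}{\sqrt N}\le\frac{2B+\sqrt2}{200}\,bs.\tag{3}
$$

Part (iii) is the case $b=R$, $B=1$, applied to the projections on unit vectors.

We also use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\varphi_i$ are 1-Lipschitz and vanish at zero, and $T\subset\mathbb R^N$ is bounded, then $\sup_{y\in T}|\sum_i\zeta_i\varphi_i(y_i)|$ has $L^1$ and $L^2$ norms at most twice those of $\sup_{y\in T}|\sum_i\zeta_iy_i|$.

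*Part (i).* We reduce to a Rademacher chaos indexed by a kernel bandwidth, as in Ying and Campbell (2010). For $\lambda>0$,

$$
1-\min(Z_\theta,\lambda)/\lambda=\psi(e^{-Z_\theta/\lambda}),\qquad\psi(y)=(1+\ln y)_+ .
$$

The function $\psi$ is $e$-Lipschitz and $\psi(0)=0$. The Gaussian kernel is positive definite, so the Cauchy–Schwarz inequality gives

$$
\Big|\sum_i\zeta_ie^{-Z_\theta(x_i)/\lambda}\Big|^2\le N+2\sum_{i<j}\zeta_i\zeta_je^{-\|x_i-x_j\|^2/\lambda}.
$$

Order the $m=\binom N2$ pairs by distance, and let $S$ be the largest absolute partial sum of the products $\zeta_i\zeta_j$ in this order. By summation by parts, the right-hand side is at most $N+2S$ for every $\lambda$.

Each partial sum consists of at most one dyadic block of each length $2^\ell\le m$, and there are at most $m/2^\ell$ blocks of that length. Bonami's inequality states that $\|Y\|_4\le3\|Y\|_2$ for a polynomial $Y$ of degree two in the signs (O'Donnell, 2014, Theorem 9.21). Hence

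$$
\mathbf ES\le\sum_{2^\ell\le m}(m/2^\ell)^{1/4}\cdot3\cdot2^{\ell/2}\le\frac{3\sqrt m}{1-2^{-1/4}}\le13.5N.
$$

By contraction, (3) applies with $b=1$ and $B=29\ge2e\sqrt{28}$.

*Part (ii).* Translate and rescale so that $o=0$ and $R=1$. The functions are $g=\min(Z_\theta,\lambda)-\min(Z_0,\lambda)$. They vanish for $\|x\|>3$, so we may discard such points. For $\|x\|\le3$,

$$
Z_\theta=Z_0+\ell_\theta,\qquad\ell_\theta(x)=\|\theta\|^2-2\langle\theta,x\rangle,\qquad|g|\le|\ell_\theta|\le b:=7t.
$$

For any index set $I$, the quantity $t^2|\sum_I\zeta_i|+2t\|\sum_I\zeta_ix_i\|$ dominates $\sup_\theta|\sum_I\zeta_i\ell_\theta(x_i)|$ and has $L^2$ norm at most $b\sqrt{|I|}$.

Sort the points by $z_i=\|x_i\|^2$, and let $\lambda=jb+v$ with $j$ an integer and $0\le v<b$. Then $g(x_i)=\ell_\theta(x_i)$ if $z_i<(j-1)b$, and $g(x_i)=0$ if $z_i\ge(j+2)b$. The points of the first kind form an initial segment. By Doob's inequality, their contribution has expected supremum at most $2b\sqrt N$, the supremum being over both $\theta$ and $j$.

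On the remaining set $I_j=\{i:(j-1)b\le z_i<(j+2)b\}$,

$$
g(x_i)=\varphi_i(\ell_\theta(x_i)-v)-\varphi_i(-v),\qquad\varphi_i(y)=\min(z_i-jb+y,0)-\min(z_i-jb,0).
$$

By contraction, $Y_j=\sup_{\theta,v}|\sum_{I_j}\zeta_ig(x_i)|$ satisfies $\|Y_j\|_2\le(4b+2b)\sqrt{|I_j|}$. Every point belongs to at most three sets $I_j$, so

$$
\mathbf E\max_jY_j\le\Big(\sum_j\mathbf EY_j^2\Big)^{1/2}\le6b\sqrt{3N}.
$$

Thus (3) applies with $B=13$. Since $7(26+\sqrt2)<200$, part (ii) follows. ∎

By (2), event (i) implies

$$
D(\theta,p+s)\le D_N(\theta,p)\quad\text{and}\quad D_N(\theta,p+s)\le D(\theta,p)\qquad\text{for all }\theta\text{ and }p\ge0.\tag{4}
$$

### 5.2 Learning the estimator

Inequality (4) loses a multiple of $s$ in capacity. The next result shows that the empirical minimizer loses only a multiple of $s(p+s)$.

**Proposition 5.** *Let $f$ be any density, and let $0<p<1$, $s>0$ and $q=p+2s$. With probability at least $1-3\exp(-Ns^2/40000)$, every minimizer $\hat\theta$ of $D_N(\cdot,q)$ satisfies*

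$$
D(\hat\theta,\,p+Aqs)\le V(p).
$$

*Proof.* We may assume $Ns^2\ge40000$, since otherwise the claim is vacuous. If $q>1/768$, then $Aqs\ge3s$. In that case (4) gives, for every $\theta$,

$$
D(\hat\theta,p+3s)\le D_N(\hat\theta,q)\le D_N(\theta,q)\le D(\theta,p),
$$

which proves the claim.

Now let $q\le1/768$, and set

$$
\varepsilon=768qs\le s,\qquad p_1=p+\varepsilon,\qquad t=3q.
$$

Let $o$ minimize $D(\cdot,p_1)$. Put $R=r(o,p_1)>0$ and $\mathcal B=\{Z_o\le R^2\}$. These objects are deterministic, and $P[(x-o)\mathbf 1_{\mathcal B}]=0$ by Proposition 2. We work on events (ii)–(iv) of Lemma 4 and show that $D(\hat\theta,p_1)\le V(p)$. This suffices because $\varepsilon\le Aqs$.

*Step 1: the value of extra capacity.* Fix $\theta$. Let $\rho=r(\theta,p_1)$, $a=\|\theta-o\|$ and $\mathcal B'=\{Z_\theta\le\rho^2\}$. Then $P(\mathcal B\cap\mathcal B')\ge1-2p_1$ and $P(\mathcal B\setminus\mathcal B')\le p_1$. If $a>\rho$, projecting the centroid identity on $\theta-o$ gives

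$$
(1-2p_1)(a-\rho)\le p_1R.
$$

Since $p_1\le1/4$, in all cases $a\le\rho+R/2$. By (1), $R\le\rho+a$, and therefore $\rho\ge R/4$. It follows that $D(\theta,p)\ge D(\theta,p_1)+\varepsilon R^2/16$. Taking the infimum over $\theta$,

$$
V(p)\ge D(o,p_1)+48qsR^2.\tag{5}
$$

*Step 2: localization.* From now on let $a=\|\hat\theta-o\|$. By (iv), $P_N(\mathcal B^c)\le p_1+s\le q$. Hence $r_N(o,q)\le R$ and $r_N(\hat\theta,q)\le R+a$. Let $w$ be the optimal weight for $D_N(\hat\theta,q)$. It vanishes wherever $\|x-o\|>R+2a$, and its centroid identity reads

$$
(1-q)(\hat\theta-o)=P_N[\mathbf 1_{\mathcal B}(x-o)]-P_N[\mathbf 1_{\mathcal B}(1-w)(x-o)]+P_N[\mathbf 1_{\mathcal B^c}w\,(x-o)].
$$

Using (iii) for the first term, we obtain $(1-q)a\le sR+qR+q(R+2a)$. Since $s\le q/2$ and $1-3q\ge5/6$, this gives $a\le tR$.

*Step 3: comparison at a matched level.* Let $\mu=r_N(o,q)^2\le R^2$ and $p'=P(Z_o>\mu)$. We have $P_N(Z_o>\mu)\le q\le P_N(Z_o\ge\mu)$, and $P$ gives no mass to spheres. So (iv) implies $|p'-q|\le s$, and hence $p_1\le p'\le p_1+3s$.

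The continuous function $y\mapsto P(\|x-\hat\theta\|>y)$ is at least $p'$ at $(\sqrt\mu-a)_+$ and at most $p'$ at $\sqrt\mu+a$. We can therefore choose $\lambda$ with $P(Z_{\hat\theta}>\lambda)=p'$ and $|\sqrt\lambda-\sqrt\mu|\le a$. Then $\lambda\le4R^2$ and $|\lambda-\mu|\le3tR^2$.

By Proposition 2 and the definition of $\hat\theta$,

$$
P_N\min(Z_{\hat\theta},\lambda)-\lambda q\le D_N(\hat\theta,q)\le D_N(o,q)=P_N\min(Z_o,\mu)-\mu q.
$$

The multipliers $\lambda$ and $\mu$ are optimal in (2) for $D(\hat\theta,p')$ and $D(o,p')$, respectively. Consequently,

$$
D(\hat\theta,p')-D(o,p')\le(\lambda-\mu)(q-p')+\big[W(o,\mu)-W(o,\lambda)\big]+\big[W(o,\lambda)-W(\hat\theta,\lambda)\big].
$$

The first term is at most $3tsR^2$. The second equals $\int_\lambda^\mu(P_N-P)(Z_o>y)\,dy$, which is at most $3tsR^2$ by (iv). The third is at most $tsR^2$ by (ii). The sum is at most $7tsR^2$.

*Step 4: returning to level $p_1$.* For $u\ge p_1$ we have $r(o,u)\le R$, so (1) gives $r(\hat\theta,u)^2-r(o,u)^2\le3tR^2$. Integrating over $[p_1,p']$ and adding the bound of Step 3,

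$$
D(\hat\theta,p_1)-D(o,p_1)\le9tsR^2+7tsR^2=48qsR^2.
$$

Together with (5), this gives $D(\hat\theta,p_1)\le V(p)$. ∎

### 5.3 Proof of Theorem 3

**Achievability.** The equation for $s$ implies $s\ge\beta\delta/(2A\kappa)$ or $s^2\ge\beta\delta/(4A)$. Since $\max\{\kappa,\delta/\kappa\}=16\beta^4$,

$$
s^2\ge\frac{\beta^2}{4A^2}\min\Big\{\frac{\delta^2}{\kappa^2},\delta\Big\}=\frac{\delta^2}{64A^2\beta^2\kappa}.
$$

Apply Proposition 5 with $p=\kappa-\delta$. Then $Aqs\le\beta\delta$ and $p+\beta\delta=\kappa-2\Delta$. With $c=(64\cdot40000A^2)^{-1}$, we obtain

$$
\mathbf P\big(D(\hat\theta,\kappa-2\Delta)>V(\kappa-\delta)\big)\le3\exp\Big(-\frac{cM\delta^2}{\beta\kappa}\Big).\tag{6}
$$

Write $\hat p=p(\hat\pi)$, so that $J(\hat\pi)=D(\hat\theta,\hat p)$. Outside the event in (6), the design is successful whenever $\kappa-2\Delta\le\hat p\le\kappa$.

Conditionally on $\hat\theta$, the variable $\hat p$ is distributed as the $\lceil\tau K\rceil$-th smallest of $K$ independent uniform variables. Hence

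$$
\mathbf P(\hat p>\kappa)=\mathbf P\big(\mathrm{Bin}(K,\kappa)<\tau K\big),\qquad\mathbf P(\hat p<\kappa-2\Delta)=\mathbf P\big(\mathrm{Bin}(K,\kappa-2\Delta)\ge\tau K\big).\tag{7}
$$

The binary relative entropy satisfies $\mathrm{kl}(x\|y)\ge(x-y)^2/(2\max\{x,y\})$. By Chernoff's bound, each probability in (7) is at most $\exp(-K\Delta^2/(2\kappa))$. Since $K\ge M/3$, $\Delta\ge\delta/4$ and $\beta<1$, part (a) follows.

In the regime of part (c), $\beta\to0$, so the right-hand side of (6) tends to zero. Moreover, $K\kappa\to\infty$ and $\Delta\sqrt{K/\kappa}\to h/2$. By the central limit theorem, both probabilities in (7) tend to $\Phi(-h/2)$. None of these bounds involves $f$ or $d$, so the worst-case failure probability of Algorithm 1 is at most $2\Phi(-h/2)+o(1)$.

**Converse.** Let $\nu=\mathcal N(0,I_d)$, and consider the mixtures

$$
f_{a,\sigma}=(1-a)\mathcal N(0,\sigma^2I_d)+a\,\nu.
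$$

Among balls of a given radius, the centered one has the largest $\nu$-measure (Anderson, 1955). Therefore $v(g):=\inf_\theta D_\nu(\theta,g)=D_\nu(0,g)$, and $v$ is convex and strictly decreasing on $[0,1]$. For a design $\pi$, let $g(\pi)=\nu(\gamma=1)$.

Fix $a\in(\kappa-\delta,1)$ and $0<\xi<\kappa-\delta$. We claim that, for all sufficiently small $\sigma$, every design that is successful for $f_{a,\sigma}$ satisfies

$$
\kappa-\delta-\xi<a\,g(\pi)\le\kappa.\tag{8}
$$

The upper bound holds because $a\,g(\pi)\le p(\pi)$. For the lower bound, put $g_1=(\kappa-\delta-\xi)/a$ and $g_2=(\kappa-\delta-\xi/2)/a$. Consider the threshold design centered at zero with $g=g_2$. As $\sigma\to0$, its transmission probability tends to $ag_2<\kappa-\delta$, and its cost is at most $av(g_2)+d\sigma^2$. So $V(\kappa-\delta)<av(g_1)$ for small $\sigma$. Every design has $J(\pi)\ge av(g(\pi))$, so success forces $g(\pi)>g_1$.

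Now take $a_0,\dots,a_{m-1}\in(\kappa-\delta,1)$ with $a_{j+1}/a_j>\kappa/(\kappa-\delta)$. For small $\xi$, the ranges of $g$ allowed by (8) for these $m$ values are disjoint. Choose one $\sigma$ that works for all of them. A learning rule then defines a test among the sample laws $Q_j=f_{a_j,\sigma}^{\otimes M}$, and the test is correct whenever the rule succeeds.

For densities $q_j$ of these laws, $\max_jq_j\le q_0+\sum_j(q_{j+1}-q_j)_+$. Thus the $m$ success probabilities sum to at most $1+\sum_j\mathrm{TV}(Q_j,Q_{j+1})$. Revealing the component from which each sample was drawn can only increase total variation, and the number of draws from $\nu$ is then a sufficient statistic. Hence

$$
1-e_d\le\frac1m\Big(1+\sum_{j=0}^{m-2}\mathrm{TV}\big(\mathrm{Bin}(M,a_j),\mathrm{Bin}(M,a_{j+1})\big)\Big).\tag{9}
$$

By continuity, (9) also holds for $a_j=(\kappa-\delta)\big(\frac{\kappa}{\kappa-\delta}\big)^j$, provided $a_{m-1}<1$.

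For part (b), take $m=2$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) gives

$$
e_d\ge\tfrac14e^{-M\,\mathrm{kl}(\kappa-\delta\|\kappa)}.
$$

It remains to use $\mathrm{kl}(\kappa-\delta\|\kappa)\le\delta^2/(\kappa(1-\kappa))$.

For part (c), fix $m$. Then $a_j\sim\kappa$, $a_{j+1}-a_j\sim\delta$ and $M\kappa\to\infty$. Binomial laws have monotone likelihood ratios, so each total variation in (9) is the largest difference between the two distribution functions. By the Berry–Esseen theorem, it tends to

$$
\sup_y\,[\Phi(y)-\Phi(y-h)]=2\Phi(h/2)-1.
$$

Thus $\liminf e_d\ge2\Phi(-h/2)-1/m$. Letting $m\to\infty$ completes the proof. ∎

**Remark (Interpretation).** In the regime of part (c), solving the non-convex problem in $\mathbb R^d$ requires, to first order, no more data than placing one tail probability inside a window of width $\delta$. The first bound in part (a) does not use the optimality of $\hat\theta$. It holds for any estimator computed from the first $N$ samples, including one found by the convex-concave procedure.

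### 5.4 Networks with different policies

A *two-group design* gives a fraction $\omega$ of the sensors a design $\pi_1$ and the others a design $\pi_2$. Its transmission probability and cost are the corresponding averages. Call it successful if these are at most $\kappa$ and $V^c(\kappa-\delta)$, respectively. By Theorem 1, this compares it with all designs for the large network at capacity $\kappa-\delta$.

**Theorem 6.** *Let $0<\delta<\kappa<1$ and $M\ge2$. There is a learning rule whose two-group design fails with probability at most $5\exp(-M\delta^2/(2\cdot10^6))$, for every $d$ and every density with finite second moment. The lower bound of Theorem 3(b) holds for two-group rules as well. Hence, for fixed $\kappa$ and $\eta\le1/8$, the minimax sample complexity is $\Theta(\delta^{-2}\log(1/\eta))$.*

*Proof.* Put $s=\delta/5$, $N=\lceil M/2\rceil$ and $K=M-N$. We may assume $L\ge1$ in Lemma 4, since otherwise the bound is vacuous. Minimize

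$$
\omega D_N(\theta_1,q_1)+(1-\omega)D_N(\theta_2,q_2)\quad\text{subject to}\quad\omega q_1+(1-\omega)q_2\le\kappa-\delta+s,
$$

over $\omega,q_j\in[0,1]$ and $\theta_j\in\mathbb R^d$. A minimizer exists because the $\theta_j$ may be confined to the convex hull of the samples. On event (i), the second inequality in (4) shows that the minimum is at most $V^c(\kappa-\delta)$.

Let $\tau_j=q_j+2s$. If $\tau_j\ge1$, group $j$ always transmits. Otherwise its threshold is the $\lceil\tau_jK\rceil$-th largest held-out value of $Z_{\theta_j}$. As in (7), Hoeffding's inequality shows that both transmission probabilities lie in their intervals $[\min\{q_j+s,1\},\,q_j+3s]$, except with probability $4e^{-2Ks^2}$.

The average transmission probability is then at most $\kappa-\delta+4s<\kappa$. By the first inequality in (4), group $j$ has cost at most $D_N(\theta_j,q_j)$. Adding the failure probabilities gives the upper bound.

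For the converse, let $g$ be the average of $g(\pi_1)$ and $g(\pi_2)$. By convexity of $v$, the average cost under $f_{a,\sigma}$ is at least $av(g)$. Since $V^c\le V$, inequality (8) still holds, and the rest of the argument is unchanged. ∎

## 6. Numerical example

The gap between $V$ and $V^c$ can be computed by hand. Let $\kappa=1/4$ and $X=S+\sigma G$, where $S$ is a uniform sign and $G$ is an independent standard normal variable.

For a feasible common design, the masses $u_\pm=\mathbf P(U=0,S=\pm1)$ satisfy $u_\pm\le1/2$ and $u_++u_-\ge3/4$. Therefore

$$
\mathbf E[(S-\theta)^2(1-U)]\ge\frac{4u_+u_-}{u_++u_-}\ge\frac23,
$$

and Minkowski's inequality gives $V(1/4)\ge(\sqrt{2/3}-\sigma)^2$ for small $\sigma$.

Now let half of the sensors stay silent, with estimate $0$. Let the other half transmit when $X<0$, with estimate $1$. The average transmission probability is $1/4$, and the average cost tends to $1/2$ as $\sigma\to0$. For small $\sigma$, two groups thus reduce the NMSE from at least about $2/3$ to about $1/2$.

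## 7. Conclusions and future work

A common channel access policy can be learned, with guarantees of both feasibility and global performance, from a number of samples that depends on neither the dimension nor the density. This number is optimal in order for capacities bounded away from one, and optimal to first order when $\kappa$ and $\delta/\kappa$ tend to zero.

Several questions remain. Our bounds differ by a factor of order $1/(1-\kappa)$ as $\kappa\to1$, and by a factor of order $1/\kappa$ for two-group designs as $\kappa\to0$. The constant $c$ given by the proof is very small, so the limit in Theorem 3(c) should not be used as a finite-sample certificate. We also do not know whether the same guarantee is achievable in time polynomial in both $d$ and $M$.
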